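\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Pilot Overhead of Off-Grid Hierarchical Channel Estimation for Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a wideband channel with $N$ subcarriers, $M$ antennas and $L$ off-grid paths from a product set of pilots and antennas. Hierarchical sparsity makes the pilot overhead depend on the number $K$ of paths per angle instead of $L$, but the known off-grid guarantee has an error floor that decays only polynomially in the overhead. We determine the optimal tradeoff up to logarithmic factors. If distinct angles are at least $2/M$ apart, order $K\log^4N$ pilots and $L\log^4M$ antennas allow stable recovery with no floor. Without any separation, and with at most $K$ paths per angular resolution cell, a floor $\eps$ is reached with $\min\{L,K\log(1/\eps)\}$ pilots, up to logarithms of $NM$. A converse shows that this many are necessary for every fixed separation constant below $2$, so the threshold $2/M$ is sharp. The estimators run in polynomial time. They replace hierarchical thresholding by a convex search over matrix-valued filters.
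\end{abstract}

\section{Introduction}

The number of users that a massive MIMO base station can train is limited by the number of pilot subcarriers each user occupies. A large array should reduce this number. Once the paths are sorted by angle, only the few paths sharing a direction remain to be distinguished by delay.

Wunder, Roth, Flinth, Barzegar, Haghighatshoar, Caire and Kutyniok \cite{W18} made this precise using hierarchical sparsity and the HiHTP algorithm \cite{Roth}. Their off-grid result \cite[Thm.~3]{W18} concerns $L$ paths with gains $\rho$, at most $K$ paths per angle, and distinct angles at least $2K_\theta/M$ apart. With order $LK_\theta\log^4M$ antennas and $KK_\tau\log^4N$ pilots, its error bound contains the floor $(K_\theta^{-1}+K_\tau^{-1})\|\rho\|_1$. Thus a floor $\eps\|\rho\|_1$ costs a factor $1/\eps$ in antennas, in pilots and in separation.\footnote{The approximation lemma in \cite{W18} has exponent $-1/2$. We compare with the more favorable exponent $-1$ stated in the theorem.} The multiuser extension \cite{W19} also handles off-grid paths by enlarging a support on a fixed grid; see \cite{Survey} for a survey.

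Gridless methods avoid basis mismatch. They include atomic norm minimization \cite{Tang,ChiChen} and low-rank Hankel recovery \cite{ChenChi,CWW,Wu}. These guarantees depend on separation, incoherence or a condition number, and they count all $L$ paths. In two dimensions they use scattered samples instead of a product set. The sequential estimator of \cite{Seq} does use product samples, but its analysis consists of lower bounds on the error. In one dimension, exponential sums can be reconstructed without a frequency gap \cite{CKPS,CP}, and denoised at nearly the minimax rate \cite{Ost}. None of these results determines how much of the hierarchical saving, from $L$ pilots to $K$, survives off the grid.

\textbf{Contributions.} We answer this question up to logarithmic factors. The table gives the orders of the numbers of antennas and pilots for a floor $\eps\|\rho\|_1$, with $\ell=\log(NM)$.
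\begin{center}
\begin{tabular}{llll}
\hline
 & Angular separation & Antennas & Pilots\\
\hline
\cite[Thm.~3]{W18} & order $1/(\eps M)$ & $\eps^{-1}L\log^4M$ & $\eps^{-1}K\log^4N$\\
Theorem~\ref{thm:sep} & $2/M$ & $L\log^4M$ & $K\log^4N$\\
Theorem~\ref{thm:free} & none & $L\log^4M$ & $\min\{L,K\log(NM/\eps)\}\,\ell^7$\\
Theorem~\ref{thm:conv} (converse) & $\Delta/M$, $1\le\Delta<2$ & all & $\min\{N,L,K\log(NM/\eps)\}/\ell$\\
\hline
\end{tabular}
\end{center}
Delays need never be separated. The noise amplification is an absolute constant in Theorem~\ref{thm:free}. In Theorem~\ref{thm:sep} it is an absolute constant for separation at least $3/M$, and at most polynomial in $M$ down to $2/M$. Unlike \cite{W18}, we sample more densely near the edges of the band and of the array. Section~V shows that Theorem~\ref{thm:sep} would be false for uniformly drawn pilots.

The main new tool is a convex substitute for a hierarchical support: a matrix-valued filter along the array whose response has small nuclear norm at every angle. The converse uses waves that decay away from one end of the array.

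\textbf{Basic notations.} We write $[N]=\{0,\dots,N-1\}$ and $\ee(x)=e^{j2\pi x}$, and $|\theta|_\T$ is the distance from $\theta$ to $\Z$. The Euclidean norm of a vector, matrix or sequence of matrices is $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_*$. If $v$ is a vector and $x$ an array, $vx$ is $x$ with row $n$ multiplied by $v_n$. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences. Throughout, $N,M\ge4$ and $1\le K\le L\le NM$.

\textbf{Organization of the paper:} Sections II and III give the model and the problem. Section IV presents the algorithm and its convergence. Section V applies it to off-grid channels and states the three theorems. The proofs are in the appendices.

\section{Wideband Signal Model}

We use the uplink OFDM model of \cite{W18} with a uniform linear array. With delays normalized by the symbol duration, the transfer matrix is
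\begin{equation}\label{eq:model}
H_{n,m}=\sum_{p}\rho_p\,\ee(m\theta_p-n\tau_p),\qquad n\in[N],\ m\in[M].
\end{equation}
The sum has at most $L$ terms, with $\rho_p\in\C$ and $\tau_p,\theta_p\in\mathbb R/\Z$. Errors are measured by $\|H\|_\rms=\|H\|/\sqrt{NM}$. This equals the Frobenius norm of the full $N\times M$ delay-angular representation used in \cite{W18}. Our guarantees hold for all channels simultaneously, so several slots can be processed one at a time. We therefore consider one slot.

Define
\[
w_n=\min\{n+1,N-n\},\qquad \Lambda=\sum_{n\in[N]}w_n^{-1}\le2\log(eN).
\]
We draw $O_\tau$ pilots independently, choosing $n$ with probability $1/(\Lambda w_n)$. Edge-weighted laws of this kind are known from Fourier-sparse interpolation \cite{CP,Avron}. Set
\[
\mu^\tau_n=\frac{\Lambda w_n}{O_\tau}\,\#\{\text{draws equal to }n\}.
\]
The $O_\theta$ antennas and their weights $\mu^\theta$ are obtained in the same way, with $M$ in place of $N$. A repeated index is observed only once. The receiver sees $Y_{n,m}=H_{n,m}+Z_{n,m}$ whenever $\mu_n^\tau\mu_m^\theta>0$. The noise $Z$ is arbitrary, and its size is
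\[
\|Z\|_\obs^2=\frac1{NM}\sum_{n,m}\mu^\tau_n\mu^\theta_m|Z_{n,m}|^2 .
\]
For fixed $Z$, the mean of this quantity over the draws is $\|Z\|_\rms^2$. On the events used in our theorems, $\sum_n\mu_n^\tau\le CN$ and $\sum_m\mu_m^\theta\le CM$; see \eqref{eq:mass}. Hence $\|Z\|_\obs\le C\max|Z_{n,m}|$, and white noise of variance $\sigma^2$ has $\mathbb E\|Z\|_\obs^2\le C\sigma^2$.

\section{Problem Statement}

\begin{problem}
For a given class of channels and a target $\eps$, determine how many pilots and antennas are needed for an estimator to satisfy
\[
\|\hat H-H\|_\rms\le C\|Z\|_\obs+\eps\|\rho\|_1
\]
for every channel in the class and every $Z$. Attain these numbers efficiently.
\end{problem}

We call $\eps$ the floor. There is \emph{no floor} if the same samples serve every $\eps>0$. An estimator is \emph{efficient} if it uses polynomially many elementary operations and semidefinite programs of polynomial size, in terms of $N$, $M$ and $\log(1/\eps)$. Our estimators know $\eps$ and the parameters of the class, but not the noise level.

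\section{Algorithm Design Exploiting Low Rank at Each Angle}

This section treats a general array $x\in\C^{N\times J}$ of which some rows are observed. We write $\mu=\mu^\tau$.

\subsection{Hierarchical Filters and Algorithm Design}

Let $N_1=\lceil N/2\rceil$ and $N_2=N+1-N_1$. For $v\in\C^N$, let $\cH v=(v_{a+b})_{a\in[N_1],b\in[N_2]}$ be its Hankel matrix. The $n$-th antidiagonal has $w_n$ entries. Let $\cH^\dagger$ map a matrix to the vector of its antidiagonal averages. Then
\[
\|\cH v\|=\|\sqrt w\,v\|,\qquad \|\sqrt w\,\cH^\dagger A\|\le\|A\|.
\]
The sampling error is described by the self-adjoint operator
\[
\cE A=\cH\big((1-\mu)\cH^\dagger A\big).
\]
Applying $\cH$ to each column of $x$ gives a sequence $X=(X_m)_{m\in[J]}$ of matrices. We set $X_m=0$ for $m\ge J$, and apply $\cH^\dagger$ and $\cE$ term by term.

\begin{definition}[Hierarchical filter]
Fix integers $s\ge1$ and $d\ge0$, and let $\mathbb U$ be the set of $(J+d)$-th roots of unity. A square matrix polynomial $Q(\omega)=\sum_{k=0}^dQ_k\omega^k$ is \emph{admissible} if
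\[
\|Q(\omega)\|_\op\le4,\qquad\|Q(\omega)\|_*\le4s\qquad(\omega\in\mathbb U).
\]
Filters of sizes $N_1$ and $N_2$ act on the left and right, respectively, by
\[
(Q\star X)_m=\sum_kQ_kX_{m+k},\qquad (X\star Q)_m=\sum_kX_{m+k}Q_k .
\]
The sequence $X$ is \emph{$\beta$-reproducible} if there are admissible $P,P'$ with $\|X-P\star X\|\le\beta$ and $\|X-X\star P'\|\le\beta$.
\end{definition}

Here $\omega$ represents the angle, and the nuclear norm bound replaces the restriction to $s$ delays at that angle. Admissibility is a semidefinite constraint. Left and right actions commute.

The Hankel norm gives little weight to the band edges. To compensate, we use the \emph{tapers} $t_n=2^{-k/2}e^{-n/2^k}$ for integers $0\le k\le\log_2N$, together with their reflections under $n\mapsto N-1-n$. For every $n$,
\begin{equation}\label{eq:taper}
e^{-4}\le\max_t w_nt_n^2\le\sum_tw_nt_n^2\le C .
\end{equation}
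For the lower bound, assume by symmetry that $w_n=n+1$, and take $2^k\le n+1<2^{k+1}$. For the upper bound, each unreflected term is at most $e^2ue^{-2u}$ with $u=(n+1)2^{-k}$, and these terms have a bounded sum over $k$.

\begin{algorithm}[h]
\caption{Iterative hierarchical filtering}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the rows of $y\in\C^{N\times J}$ with $\mu_n>0$; parameters $s,d$; iteration count $i^*\ge1$
\FOR{each taper $t$}
\STATE $X^{(0)}=0$
\FOR{$i=0,\dots,i^*-1$}
\STATE $V^{(i)}=\cH(\mu ty)+\cE X^{(i)}$
\STATE choose an admissible $Q$ minimizing $\|V^{(i)}-Q\star V^{(i)}\|$
\STATE $X^{(i+1)}=Q\star V^{(i)}$
\ENDFOR
\STATE $\hat x^t=\cH^\dagger X^{(i^*)}$
\ENDFOR
\ENSURE $\hat x_{n,m}=\hat x^t_{n,m}/t_n$, where $t$ maximizes $t_n$
\end{algorithmic}
\end{algorithm}

Line 4 is a gradient step, as in HiHTP and in Hankel hard thresholding \cite{CWW}. Lines 5 and 6 replace thresholding. Fitting a reproducing filter by convex optimization is an idea of Juditsky and Nemirovski; see \cite{OHJN,Ost} for its scalar least-squares form. Here the filter is a matrix, the constraint is imposed separately at each angle, and the analysis uses a second filter acting on the other side.

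\subsection{Performance Analysis}

We use the lifted restricted isometry property of Wu, Cai, Xu and Yang \cite{Wu}, who established it for Gaussian measurements.

\begin{definition}[LRIP]
For $0<\delta\le1/2$, the weights $\mu$ have the $(s,\delta)$-LRIP if $|\langle\cE A,A\rangle|\le\delta\|A\|^2$ for every $N_1\times N_2$ matrix $A$ of rank at most $2s$.
\end{definition}

Applying this to the rank-one matrices $\cH t$ and using \eqref{eq:taper} gives
\begin{equation}\label{eq:mass}
\sum_n\mu_n\le CN.
\end{equation}

\begin{lemma}\label{lem:rip}
If $O_\tau\ge C\delta^{-2}s\log^4(N/\delta)$, then $\mu$ has the $(s,\delta)$-LRIP with probability at least $1-N^{-\log^2N}$.
\end{lemma}

\begin{proposition}[Recovery guarantee]\label{prop:rec}
Let $\Gamma=2+\log J$, and let $\mu$ have the $(s,\delta)$-LRIP with $\delta\le c/\Gamma$. Suppose that $\cH(tx)$ is $\beta$-reproducible for every taper $t$. For any input $y=x+z$, Algorithm~\ref{alg} satisfies
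\[
\|\hat x-x\|\le C\big(\|\sqrt\mu\,z\|+N\beta+2^{-i^*}\sqrt N\|x\|\big).
\]
\end{proposition}

Both statements are proved in Appendix A.

We also need the case of a single column. If $x\in\C^N$ is a sum of at most $s$ exponentials, then $\cH(tx)$ has rank at most $s$. With $J=1$ and $d=0$, the projections onto its column and row spaces reproduce it exactly. Under the $(s,c)$-LRIP we obtain
\begin{equation}\label{eq:oneD}
\|\hat x-x\|\le C\big(\|\sqrt\mu\,z\|+2^{-i^*}\sqrt N\|x\|\big).
\end{equation}
This one-dimensional estimate serves only as a subroutine. Applied directly to the columns of $H$, it would require $s=L$.

\section{Hierarchical Structure and Performance Off the Grid}

\subsection{Approximation Analysis}

We consider two classes of channels.

\begin{condition}[Separated angles]
The class $\mathcal S_\Delta(L,K)$ consists of the channels \eqref{eq:model} in which distinct angles satisfy $|\theta_p-\theta_{p'}|_\T\ge\Delta/M$ and each angle carries at most $K$ paths.
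\end{condition}

\begin{condition}[Limited paths per cell]\label{cond:load}
The class $\mathcal C(L,K)$ consists of the channels \eqref{eq:model} in which every open arc of length $1/M$ contains the angles of at most $K$ paths.
\end{condition}

The hypotheses of \cite[Thm.~3]{W18} describe $\mathcal S_\Delta(L,K)$ with $\Delta=2K_\theta\ge2$. For every $\Delta\ge1$ we have $\mathcal S_\Delta(L,K)\subseteq\mathcal C(L,K)$.

With separated angles, a noisy row can be continued beyond the physical array with polynomially growing error. This will let us isolate single angles exactly. For $\Delta\ge2$, put
\[
\chi_\Delta=\min\{M,\,1+1/(\Delta-2)\},\qquad\chi_2=M.
\]

\begin{lemma}[Continuation of the array]\label{lem:cont}
Let $x_m=\sum_pc_p\ee(m\theta_p)$, $m\in\Z$, with distinct angles at least $\Delta/M$ apart, where $\Delta\ge2$. From $y_m=x_m+z_m$, $m\in[M]$, one can construct $(\tilde y_m)_{m\in\Z}$ such that
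\[
\sum_{m\in\Z}\frac{|\tilde y_m-x_m|^2}{(1+|m|/M)^4}\le C\chi_\Delta^7\|z\|^2 .
\]
The construction uses two semidefinite programs, followed by a number of operations polynomial in $M$ and $|m|$ for each $\tilde y_m$.
\end{lemma}

Without separation, we instead damp the channel along the array. The next lemma supplies a filter that reproduces all damped paths, however close their angles are.

\begin{lemma}[Reproducing filter]\label{lem:filter}
Let at most $L$ angles $\theta_p$ satisfy Condition~\ref{cond:load}, and let $u_p$ be arbitrary vectors of a common dimension. Let $\lambda\ge1$, $r=e^{-\lambda/M}$ and $a_p=r\ee(\theta_p)$. There is a matrix polynomial $P$ of degree at most $d=L\lceil M\log(eL)\rceil$ such that $P(a_p)u_p=u_p$ for all $p$ and, for all $|\omega|=1$,
\[
\|P(\omega)\|_\op\le4,\qquad\|P(\omega)\|_*\le4s,\qquad s=\lceil C\min\{L,K\lambda\log(eL)\}\rceil .
\]
\end{lemma}

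The two lemmas are proved in Appendix B.

\subsection{Optimal Error/Overhead Tradeoff}

Put $p_0=1-M^{-\log^2M}-N^{-\log^2N}$. The first theorem removes the floor under the channel assumptions of \cite{W18}.

\begin{theorem}[No error floor]\label{thm:sep}
Let $\Delta\ge2$ and
\[
O_\theta\ge CL\log^4M,\qquad O_\tau\ge CK\log^4N .
\]
With probability at least $p_0$, the following holds for every $\eps\in(0,1)$. An efficient estimator satisfies
\[
\|\hat H-H\|_\rms\le C\chi_\Delta^4\|Z\|_\obs+\eps\|\rho\|_1
\]
for all $H\in\mathcal S_\Delta(L,K)$ and all $Z$.
\end{theorem}

Here $\eps$ affects only the running time. The second theorem removes the separation assumption.

\begin{theorem}[No separation]\label{thm:free}
Let $\eps\in(0,1)$ and
\[
O_\theta\ge CL\log^4M,\qquad O_\tau\ge C\min\{L,K\log(NM/\eps)\}\log^7(NM).
\]
With probability at least $p_0$, an efficient estimator satisfies
\[
\|\hat H-H\|_\rms\le C\|Z\|_\obs+\eps\|\rho\|_1
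\]
for all $H\in\mathcal C(L,K)$ and all $Z$.
\end{theorem}

Both theorems are proved in Appendix C. The converse, proved in Appendix D, allows any pilot positions, all antennas, unlimited computation and polynomial noise amplification.

\begin{theorem}[Converse]\label{thm:conv}
Fix $\Delta\in[1,2)$ and $A\ge1$. Let $L\le KM$ and $0<\eps<K^{-1/2}$. Suppose that an estimator observing $H+Z$ on $\Omega\times[M]$ satisfies
\begin{equation}\label{eq:weak}
\|\hat H-H\|_\rms\le(NM)^A\max_{n\in\Omega,\,m\in[M]}|Z_{n,m}|+\eps\|\rho\|_1
\end{equation}
for all $H\in\mathcal S_\Delta(L,K)$ and all $Z$. Then $|\Omega|\ge\min\{K,N\}$ and
\[
|\Omega|\ge c(\Delta,A)\,\frac{\min\{N,L,K\log(NM/\eps)\}}{\log(NM)},
\]
where $c(\Delta,A)>0$. The bound $|\Omega|\ge\min\{K,N\}$ also holds for $\Delta\ge2$.
\end{theorem}

There are at most $N$ distinct pilots. Thus Theorems~\ref{thm:free} and~\ref{thm:conv} determine the overhead for $\mathcal C(L,K)$, in the stated range, within a factor $C\log^8(NM)$. Letting $\eps\to0$ gives the threshold. Recovery with no floor and polynomial noise amplification takes about $K$ pilots when $\Delta\ge2$, and about $\min\{N,L\}$ pilots for every fixed $\Delta\in[1,2)$.

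Finally, the change of sampling law is needed. Let $K\ge3$, and draw $O_\tau\le N/2$ pilots uniformly. With probability at least $1/2$, none lies below $h=\lfloor N/(2O_\tau)\rfloor$. Let $T_q$ be the Chebyshev polynomial of degree $q=\lfloor(K-1)/2\rfloor$. The channel
\[
H_{n,m}=T_q\big(1+\sin(h/N)-\sin(n/N)\big)
\]
has at most $K$ paths, all at angle zero. It is bounded by $1$ on the pilots, whereas $H_{0,m}\ge\frac12e^{cK/\sqrt{O_\tau}}$. Noise bounded by $1$ makes it indistinguishable from the zero channel. Constant noise amplification with no floor therefore requires at least $c\min\{N,K^2/\log^2N\}$ uniform pilots.

\section{Conclusion}

For angular separation at least $2/M$, the hierarchical saving in pilots holds off the grid with no error floor. Below this threshold, each further digit of accuracy costs about $K$ pilots, up to logarithms, until the overhead reaches about $L$.

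The logarithmic gap between the upper and lower bounds remains open. Our failure probability has one logarithm fewer in its exponent than that of \cite{W18}. As in that paper, the noise bound is a worst-case bound and does not capture the averaging of white noise. The estimators are considerably more expensive than HiHTP, and we have not tested them numerically.

\appendices

\section{Proofs of Lemma~\ref{lem:rip} and Proposition~\ref{prop:rec}}

\subsection{The LRIP}

We use the following case of \cite[Thm.~1.1]{BDJR}. Let $\xi_1,\dots,\xi_O$ be independent copies of a random vector $\xi\in\C^N$ with $\|\xi\|_\infty\le1$. Let $\mathcal T\subseteq\{g:\|g\|_1\le\sqrt S\}$ with $S\ge1$, and let $0<\delta'<c$. If $O\ge C\delta'^{-2}S\log(eN)\log^2(S/\delta')$, then with probability at least $1-2e^{-\delta'^2O/S}$,
\[
\sup_{g\in\mathcal T}\Big|\frac1O\sum_{i=1}^O|\langle g,\xi_i\rangle|^2-\mathbb E|\langle g,\xi\rangle|^2\Big|
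\le C\delta'\Big(1+\sup_{g\in\mathcal T}\mathbb E|\langle g,\xi\rangle|^2\Big).
\]

We may assume $s\le N$. Let $A$ have rank at most $2s$ and $\|A\|=1$. Expand its antidiagonal sums as
\[
f_n=w_n(\cH^\dagger A)_n=\sum_{k\in[N]}g_k\ee(kn/N).
\]
For a rank-one matrix $uv^T$, the antidiagonal sums are the convolution of $u$ and $v$, which has length $N$. By Cauchy--Schwarz and Parseval, its coefficient vector has $\ell_1$-norm at most $\|u\|\|v\|$. The singular value decomposition therefore gives $\|g\|_1\le\|A\|_*\le\sqrt{2s}$.

For a random pilot $n$, the mean of $\Lambda|f_n|^2$ is $\sum_n|f_n|^2/w_n\le1$. Its empirical mean is $\sum_n\mu_n|f_n|^2/w_n$. The difference is $\langle\cE A,A\rangle$. Apply the quoted result to the vectors $\sqrt\Lambda\,g$, with $\xi=(\ee(-kn/N))_k$, $S=2s\Lambda$ and $\delta'=c\delta$. The sample condition holds, and the failure probability is at most $e^{-\log^3N}$. This proves Lemma~\ref{lem:rip}.\hfill$\square$

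\subsection{Norm Estimates}

For a matrix $A$, let $|A|_s$ be the Euclidean norm of its $s$ largest singular values. Equivalently, $|A|_s$ is the maximum of $|\langle A,B\rangle|$ over matrices $B$ of rank at most $s$ with $\|B\|\le1$. The unit ball of the dual norm $|\cdot|_s^*$ is the convex hull of these $B$.

For a sequence $A$, put $\tilde A(\omega)=\sum_mA_m\omega^{-m}$. Define $|A|_s$ and $|A|_s^*$ as the root mean squares over $\omega\in\mathbb U$ of $|\tilde A(\omega)|_s$ and $|\tilde A(\omega)|_s^*$. By Parseval,
\begin{equation}\label{eq:norms}
|A|_s\le\|A\|\le|A|_s^*\le\sqrt N\|A\|,\qquad|\langle A,B\rangle|\le|A|_s^*|B|_s .
\end{equation}

We claim that every admissible $Q$ satisfies
\begin{equation}\label{eq:Q}
|\langle Q\star A,B\rangle|\le4|A|_s|B|_s,\qquad\|Q\star A\|\le4|A|_s,\qquad|Q\star A|_s^*\le4\Gamma|A|_s,
\end{equation}
and likewise for the right action.

The singular values of $Q(\omega)/4$ lie in $[0,1]$ and sum to at most $s$. Hence $Q(\omega)/4$ is a convex combination of matrices $U_1U_2^H$, where $U_1,U_2$ have at most $s$ orthonormal columns. For matrices $F,G$,
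\[
|\langle U_1U_2^HF,G\rangle|\le\|U_2^HF\|\|U_1^HG\|\le|F|_s|G|_s.
\]
Thus $|Q(\omega)F|_s^*\le4|F|_s$.

The product $Q(\omega)\tilde A(\omega)$ has coefficients indexed by $-d,\dots,J-1$, which are distinct modulo $J+d$. Their restriction to $[J]$ is $Q\star A$. Parseval gives the first inequality in \eqref{eq:Q}, and the choice $B=Q\star A$ gives the second. Restriction to $[J]$ acts on $\mathbb U$ as convolution with a Dirichlet kernel. The mean modulus of this kernel is at most
\[
\frac J{J+d}+2\int_0^{1/2}\min\{J,1/(2u)\}\,du\le\Gamma .
\]
Minkowski's inequality gives the third inequality. Transposition handles the right action.

Under the LRIP we also have
\begin{equation}\label{eq:E}
|\cE A|_s\le\delta|A|_s^*,\qquad|\cH(\mu z)|_s\le2\|\sqrt{\mu w}\,z\| .
\end{equation}
It suffices to prove these at each $\omega$. Polarization gives $|\langle\cE F,G\rangle|\le\delta$ for unit-norm matrices $F,G$ of rank at most $s$. Convexity then gives the first bound. For the second, take such a $G$ and a vector $v$. Then
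\[
|\langle\cH(\mu v),G\rangle|\le\|\sqrt{\mu w}\,v\|\,\|\sqrt{\mu w}\,\cH^\dagger G\|\le\sqrt{1+\delta}\,\|\sqrt{\mu w}\,v\|.
\]

\subsection{One Filtering Step}

\begin{lemma}\label{lem:step}
Let $X$ be $\beta$-reproducible and $V=X+E$. Let $Q$ minimize $\|V-Q\star V\|$ among admissible filters. Put $D=X-Q\star V$ and $a=|E|_s+\sqrt N\beta$. Then $\|D\|\le Ca$ and $|D|_s^*\le C\Gamma a$.
\end{lemma}

\begin{proof}
Let $P,P'$ be the reproducing filters, and put
\[
U=X-P\star X,\qquad U'=X-X\star P',\qquad R=X-Q\star X.
\]
Then $D=R-Q\star E$, so $\|R\|\le\|D\|+4a$. Since left and right actions commute, $R-R\star P'=U'-Q\star U'=:W$. By \eqref{eq:norms} and \eqref{eq:Q}, $|W|_s^*\le5\sqrt N\beta$. We have obtained
\begin{equation}\label{eq:D}
D=R\star P'-Q\star E+W .
\end{equation}
Pairing with $E$ and using \eqref{eq:Q} gives $|\langle D,E\rangle|\le4a\|D\|+Ca^2$.

The filter $P$ competes with $Q$, so $\|D+E\|^2\le\|U-P\star E+E\|^2$. After cancelling $\|E\|^2$,
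\[
\|D\|^2\le2|\langle D,E\rangle|+\|U-P\star E\|^2+2|\langle U-P\star E,E\rangle|
\le8a\|D\|+Ca^2 .
\]
Hence $\|D\|\le Ca$ and $\|R\|\le Ca$. The last inequality in \eqref{eq:Q}, applied to \eqref{eq:D}, now gives $|D|_s^*\le C\Gamma a$.
\end{proof}

\subsection{Convergence}

Fix a taper $t$. Put $X=\cH(tx)$, $e_i=|V^{(i)}-X|_s$ and $b=2\|\sqrt{\mu w}\,tz\|$. Line 4 of the algorithm gives
\[
V^{(i)}-X=\cE(X^{(i)}-X)+\cH(\mu tz).
\]
By \eqref{eq:E}, Lemma~\ref{lem:step} and $\delta\le c/\Gamma$,
\[
e_0\le\sqrt N\|X\|+b,\qquad e_{i+1}\le\tfrac12(e_i+\sqrt N\beta)+b .
\]
Induction yields $e_i\le2^{-i}\sqrt N\|X\|+\sqrt N\beta+2b$. The first bound of Lemma~\ref{lem:step} then gives
\[
\|\sqrt w(\hat x^t-tx)\|\le C\big(\|\sqrt{\mu w}\,tz\|+\sqrt N\beta+2^{-i^*}\sqrt N\|\sqrt w\,tx\|\big).
\]
Square this inequality and sum over the at most $CN$ tapers. Using \eqref{eq:taper} on both sides proves Proposition~\ref{prop:rec}.\hfill$\square$

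\section{Proofs of Lemmas~\ref{lem:cont} and~\ref{lem:filter}}

\subsection{Continuation of the Array}

Replacing $\Delta$ by $\min\{\Delta,3\}$, we may assume $2\le\Delta\le3$. Set
\[
g=\lfloor M/2-M/\Delta\rfloor+1,\qquad n_0=\lfloor(M+1-g)/2\rfloor,\qquad\chi=M/g.
\]
Then $1\le\chi\le6\chi_\Delta$, $n_0\ge(M-g)/2$ and $g\le M/6+1$. Consequently
\begin{equation}\label{eq:sizes}
2n_0-1+g\le M,\qquad n_0+1-M/\Delta\ge g/2,\qquad n_0-g+1\ge M/8 .
\end{equation}

\emph{Conditioning.} For an interval $[a,b]$ and $\delta>0$, Selberg's construction \cite{Vaaler} gives continuous integrable functions $S_-\le1_{[a,b]}\le S_+$. Their integrals are $b-a\pm1/\delta$, and their Fourier transforms vanish outside $(-\delta,\delta)$. Take $\delta=\Delta/M$, the majorant of $[0,n_0-1]$, and the minorant of $[-1,n_0]$. By continuity, this minorant is nonpositive at $-1$ and $n_0$. Poisson summation gives, for any coefficients $v_p$,
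\[
\sum_{m\in\Z}S_\pm(m)\Big|\sum_pv_p\ee(m\theta_p)\Big|^2=\|v\|^2\int S_\pm .
\]
This is the usual large sieve argument; compare \cite{Moitra}. For $V=(\ee(m\theta_p))_{m\in[n_0],p}$ it yields, with \eqref{eq:sizes},
\begin{equation}\label{eq:V}
(g/2)I\preceq V^HV\preceq MI .
\end{equation}

\emph{A stable shift.} Let $\Sigma=\operatorname{diag}(c_p)$ and $\Theta=\operatorname{diag}(\ee(g\theta_p))$. Define
\[
T_k=(x_{kg+a+b})_{a,b\in[n_0]}=V\Sigma\Theta^kV^T.
\]
By \eqref{eq:sizes}, the data provide matrices $\tilde T_0,\tilde T_1$ within distance $\eta=\sqrt M\|z\|$ of $T_0,T_1$. Solve
\begin{equation}\label{eq:sdp}
\min_{G,B}\ \|G\tilde T_1-B\tilde T_0\|\quad\text{subject to}\quad I\preceq G\preceq2\chi I,\quad
\begin{pmatrix}G&B\\B^H&G\end{pmatrix}\succeq0 .
\end{equation}
This way of imposing stability follows Lacy and Bernstein \cite{LB}. By \eqref{eq:V}, the pair
\[
G_0=M(V^\dagger)^HV^\dagger+I-VV^\dagger,\qquad B_0=M(V^\dagger)^H\Theta V^\dagger
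\]
is feasible, where $V^\dagger$ is the pseudoinverse. It satisfies $G_0T_1=B_0T_0$, and both matrices have operator norm at most $2\chi$. The minimum is therefore at most $4\chi\eta$.

For a minimizer, put $F=G^{-1}B$. The block constraint says that $G^{-1/2}BG^{-1/2}$ is a contraction. Hence $\|F^k\|_\op\le\sqrt{2\chi}$ for all $k\ge0$. Also $\|\tilde T_1-F\tilde T_0\|\le4\chi\eta$, so $\|T_1-FT_0\|\le C\chi\eta$. Since
\[
T_{k+1}-FT_k=(V\Theta-FV)\Sigma\Theta^kV^T,
\]
the bounds \eqref{eq:V} give $\|T_{k+1}-FT_k\|\le\sqrt{2\chi}\,\|T_1-FT_0\|$. Telescoping yields
\[
\|T_k-F^k\tilde T_0\|\le C\chi^2(1+k)\eta .
\]

\emph{The continuation.} Put $\tilde y_m=y_m$ for $m\in[M]$. Write each $m\ge M$ uniquely as $m=kg+a$, with $k\ge0$ and $n_0-g\le a<n_0$. Let $\tilde y_m$ be the average of antidiagonal $a$ of $F^k\tilde T_0$. This antidiagonal has at least $M/8$ entries by \eqref{eq:sizes}. The squared errors belonging to one $k$ thus sum to at most $C\chi^4(1+k)^2\|z\|^2$. Finally, $m/M\ge k/\chi$ and
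\[
\sum_{k\ge0}(1+k)^2(1+k/\chi)^{-4}\le2\chi^3.
\]
This proves the bound for $m\ge0$. For $m<0$, apply the same construction to the reversed data.\hfill$\square$

\subsection{The Reproducing Filter}

We use a polynomial version of a Blaschke--Potapov product \cite{Potapov}. Number the paths $1,\dots,L'$, with $L'\le L$. Let $h=\lceil M\log(eL)\rceil$, so that $r^h\le1/L$. With $\zeta=\omega\ee(-\theta_p)$, define
\[
\psi_p(\omega)=\frac{r-\zeta}{1-r\zeta}\big(1-(r\zeta)^h\big).
\]
This is a polynomial of degree $h$ that vanishes at $a_p$. For $\omega=\ee(\xi)$ with $\xi$ real, the fraction has modulus one. Moreover,
\[
1-\frac{r-\zeta}{1-r\zeta}=\frac{(1-r)(1+\zeta)}{1-r\zeta},\qquad|1-r\zeta|\ge\tfrac12|1-\zeta|\ge2|\xi-\theta_p|_\T .
\]
It follows that
\begin{equation}\label{eq:psi}
|\psi_p(\omega)|\le1+\frac1L,\qquad|1-\psi_p(\omega)|\le\frac1L+\min\Big\{2,\frac{\lambda}{M|\xi-\theta_p|_\T}\Big\}.
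\end{equation}

Set $F_0=I$. Let $\Pi_p$ be the orthogonal projection onto the span of $F_{p-1}(a_p)u_p$, and put
\[
F_p(\omega)=\big(I-\Pi_p+\psi_p(\omega)\Pi_p\big)F_{p-1}(\omega).
\]
Then $F_p(a_p)u_p=0$, and later factors preserve this identity. On the unit circle, $\|F_p\|_\op\le(1+1/L)^L<3$. The polynomial
\[
P=I-F_{L'}=\sum_p(1-\psi_p)\Pi_pF_{p-1}
\]
has the required degree and interpolation property, and $\|P\|_\op\le4$ on the circle. Each $\Pi_p$ has rank at most one, so
\[
\|P(\omega)\|_*\le3\sum_p|1-\psi_p(\omega)|.
\]

By Condition~\ref{cond:load}, at most $K(2u+1)$ paths have angles within $u/M$ of $\xi$. For $k\ge2K$, the $k$-th nearest path is therefore at distance at least $k/(4KM)$. By \eqref{eq:psi},
\[
\sum_p|1-\psi_p(\omega)|\le1+\min\{2L,\ 4K+4K\lambda\log(eL)\}.
\]
This proves the nuclear norm bound.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:sep} and~\ref{thm:free}}

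Set $\lambda=C_1\log(NM/\eps)$ with a sufficiently large absolute constant $C_1$. Run every instance of Algorithm~\ref{alg} for $i^*=\lceil\lambda\rceil$ iterations, so that $2^{-i^*}\le e^{-\lambda/2}$. Put $\nu=e^{-\lambda/2}\|\rho\|_1$. The constants in the error estimates below do not depend on $C_1$. Hence a final error term $(NM)^C\nu$ is at most $\eps\|\rho\|_1$ once $C_1$ is large.

\subsection{Completing the Pilot Rows}

As in \cite{Seq}, we first recover the missing antennas. Each row of $H$ is a sum of at most $L$ exponentials. By Lemma~\ref{lem:rip}, $\mu^\theta$ has the $(L,c)$-LRIP with probability at least $1-M^{-\log^2M}$. Apply \eqref{eq:oneD}, with $M$ in place of $N$, to every pilot row. Write the result as $Y'=H+Z'$. In both proofs $\mu^\tau$ has an LRIP, so \eqref{eq:mass} gives
\begin{equation}\label{eq:stage}
\|\sqrt{\mu^\tau}Z'\|\le C\sqrt{NM}\,\|Z\|_\obs+CM\sqrt N\,\nu .
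\end{equation}

\subsection{Separated Angles}

By Lemma~\ref{lem:rip}, $\mu^\tau$ has the $(K,c)$-LRIP with probability at least $1-N^{-\log^2N}$. Neither LRIP event depends on $\eps$.

Extend $H$ to all $m\in\Z$ by \eqref{eq:model}. Apply Lemma~\ref{lem:cont} to each pilot row of $Y'$, and call the result $\tilde Y$. We use the classical band-limited window \cite{Ingham}
\[
\phi(u)=\prod_{k\ge1}\operatorname{sinc}\Big(\frac u{4k^2}\Big),\qquad\operatorname{sinc}u=\frac{\sin\pi u}{\pi u},\qquad\phi_m=\phi(m/M).
\]
Its spectrum lies in $(-1/4,1/4)$ because $\sum_k1/(8k^2)<1/4$. It satisfies $\phi\ge c$ on $[0,1]$. Each factor with $4k^2\le|u|$ has modulus at most $1/\pi$, so $|\phi(u)|\le Ce^{-c\sqrt{|u|}}$. In particular, Lemma~\ref{lem:cont} implies
\begin{equation}\label{eq:win}
\sum_{m\in\Z}\phi_m^2\,\|\sqrt{\mu^\tau}(\tilde Y-H)_{\cdot,m}\|^2\le C\chi_\Delta^7\|\sqrt{\mu^\tau}Z'\|^2 .
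\end{equation}

Consider the beam
\[
F(\xi)=\sum_{m\in\Z}\phi_m\ee(-m\xi)H_{\cdot,m}\in\C^N .
\]
By Poisson summation, only paths with $|\theta_p-\xi|_\T<1/(4M)$ contribute. These paths share one angle. Thus $F(\xi)$ is exactly a sum of at most $K$ exponentials in $n$. Also $\|F(\xi)\|\le CM\sqrt N\|\rho\|_1$.

Choose $M_0=\lceil CM\lambda^2\rceil\ge M$ so that $\sum_{|m|>M_0}|\phi_m|\le Me^{-\lambda/2}$. Let $F_0$ be the sum defining $F$, truncated to $|m|\le M_0$. It differs from $F$ by at most $M\nu$ in each entry. Let $\tilde F$ be the same truncated sum with $\tilde Y$ in place of $H$. This vector is available on the pilots.

For each of the $2M_0+1$ points $\xi=k/(2M_0+1)$, apply the one-dimensional estimator to $\tilde F(\xi)$. By \eqref{eq:oneD} with $x=F(\xi)$, and by \eqref{eq:mass}, its output satisfies
\[
\|\hat F(\xi)-F_0(\xi)\|\le C\|\sqrt{\mu^\tau}(\tilde F(\xi)-F_0(\xi))\|+CNM\nu .
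\]
For $m\in[M]$, define $\hat H_{\cdot,m}$ as the average over these $\xi$ of $\phi_m^{-1}\ee(m\xi)\hat F(\xi)$. Parseval's identity, \eqref{eq:win} and \eqref{eq:stage} give
\[
\|\hat H-H\|\le C\chi_\Delta^{7/2}\sqrt{NM}\,\|Z\|_\obs+(NM)^C\nu ,
\]
where we used $\chi_\Delta\le M$. This proves Theorem~\ref{thm:sep}.\hfill$\square$

\subsection{Arbitrary Angles}

Let $J=\lceil M/2\rceil$, and take $r,a_p,s,d$ from Lemma~\ref{lem:filter}. For $\delta=c/\Gamma$,
\[
\delta^{-2}s\log^4(N/\delta)\le C\min\{L,K\lambda\}\,\ell^7 .
\]
By Lemma~\ref{lem:rip}, $\mu^\tau$ therefore has the LRIP required in Proposition~\ref{prop:rec}, with probability at least $1-N^{-\log^2N}$.

Put $g=\lceil M/\lambda\rceil$. For each $m_0\in[J]$ divisible by $g$, form the damped blocks
\[
x_{n,m}=r^mH_{n,m_0+m},\qquad y_{n,m}=r^mY'_{n,m_0+m}\qquad(m\in[J]).
\]
All antenna indices are in range, since $2J-2\le M-1$.

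Fix a taper $t$. The Hankel matrix of $(t_n\ee(-n\tau_p))_n$ has the form $u_pv_p^T$ and norm at most $N$. The sequence $X=\cH(tx)$ consists of the first $J$ terms of
\[
X_m^\infty=\sum_p\rho_p\ee(m_0\theta_p)\,a_p^m\,u_pv_p^T\qquad(m\ge0).
\]
The filter of Lemma~\ref{lem:filter} satisfies $\sum_kP_kX^\infty_{m+k}=X^\infty_m$. Hence, for $m\in[J]$,
\[
(X-P\star X)_m=\sum_{k:\,m+k\ge J}P_kX^\infty_{m+k}.
\]
Since $\|P\|_\op\le4$ on the whole circle, Parseval gives
\[
\|X-P\star X\|\le4\Big(\sum_{m\ge J}\|X_m^\infty\|^2\Big)^{1/2}\le\frac{4N\|\rho\|_1r^J}{\sqrt{1-r^2}}\le CN\sqrt M\,\nu .
\]
Applying Lemma~\ref{lem:filter} to the vectors $v_p$ and transposing gives a right filter with the same bound. Proposition~\ref{prop:rec} now yields
\[
\|\hat x-x\|\le C\|\sqrt{\mu^\tau}(y-x)\|+(NM)^C\nu .
\]

For $m\in[g]$ with $m_0+m<J$, set $\hat H_{\cdot,m_0+m}=r^{-m}\hat x_{\cdot,m}$. Here $r^{-m}\le e$. This defines each of the first $J$ columns once. When the squared errors are summed over $m_0$, each column of $Z'$ receives total weight at most $\sum_{k\ge0}r^{2kg}\le2$. The error on these $J$ columns is therefore at most $C\|\sqrt{\mu^\tau}Z'\|+(NM)^C\nu$.

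The remaining columns are recovered from the reversed array. Reversal preserves Condition~\ref{cond:load} and $\|\rho\|_1$. Together with \eqref{eq:stage}, this proves Theorem~\ref{thm:free}.\hfill$\square$

In both constructions, all sizes and iteration counts are polynomial in $N$, $M$ and $\lambda$. Exact minimizers are not essential. An error $\zeta^2$ in the squared objective of line 5 adds $\zeta$ to $a$ in Lemma~\ref{lem:step}. An error $\zeta$ in \eqref{eq:sdp} adds at most $\zeta$ to $\eta$. It is thus enough to find feasible solutions with $\zeta$ equal to $\eps(NM)^{-C}\|Y\|_\obs$.

\section{Proof of Theorem~\ref{thm:conv}}

Suppose first that $|\Omega|<K'=\min\{K,N\}$. Take $K'$ paths at angle zero with delays $k/N$, $k\in[K']$. Some gain vector with $\|\rho\|=1$ makes the channel vanish on $\Omega\times[M]$. This channel has $\|H\|_\rms=1$. By \eqref{eq:weak} for the zero channel, the estimator returns zero on zero data. Hence $1\le\eps\sqrt K$, a contradiction. This argument applies to every $\Delta$.

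From now on, constants may depend on $\Delta$ and $A$. Let $S=\min\{N,L,K\log(NM/\eps)\}$. If $S<C_2K\ell$, the bound just proved suffices. Assume therefore that $S\ge C_2K\ell$, with $C_2$ large, and set
\[
q=\lfloor S/(16K)\rfloor,\qquad R=q+\tfrac12,\qquad\kappa=\pi(1-\Delta/2),\qquad\alpha=\frac{\kappa}{16\pi R}.
\]
Then $0<\kappa\le\pi/2$, and
\begin{equation}\label{eq:par}
q\le M/8,\qquad K(q+1)\le\min\{N,L\},\qquad\eps\le e^{-4R}.
\end{equation}
The last inequality follows from $\log(1/\eps)\ge S/K-\ell\ge S/(2K)$.

\subsection{Decaying Waves from Physical Paths}

Superpositions of ordinary plane waves can imitate evanescent waves, as observed by Berry \cite{Berry}. We need a quantitative version with equally spaced angles. We obtain it by the contour method for Gaussian-weighted sampling series \cite{SS}.

For $n\in[N]$ and $m\in[M]$, define the entire functions
\[
f(u)=\ee\Big(\frac{u\Delta(m-M/2)}{2M}-\frac{\alpha u^2n}{N}\Big),\qquad G(u)=f(u)e^{-\kappa u^2/(2R)}.
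\]
For an integer $p$, the array $f(p)$ is a single path with angle $p\Delta/(2M)$, delay $\alpha p^2/N$ and gain of modulus one.

Let $u=x+jv$ lie on the square $\max\{|x|,|v|\}=R$. There $|\sin\pi u|\ge e^{\pi|v|}/4$, and $|f(u)|\le\exp(\pi\Delta|v|/2+4\pi\alpha R^2)$. Also
\[
-|v|+\frac{v^2-x^2}{2R}\le-\frac{|v|}2-\frac{x^2}{2R}\le-\frac R2 .
\]
Since $4\pi\alpha R^2=\kappa R/4$, it follows that $|G(u)/\sin\pi u|\le4e^{-\kappa R/4}$ on the square.

Let $0<\gamma\le\gamma_0:=\kappa R/(8\pi)$, so that $\gamma\le R/2$. Integrate $G(u)/((u-j\gamma)\sin\pi u)$ around the square. The residue theorem gives
\[
\Big|\frac{G(j\gamma)}{\sin(\pi j\gamma)}+\sum_{|p|\le q}\frac{(-1)^pG(p)}{\pi(p-j\gamma)}\Big|\le11e^{-\kappa R/4}.
\]
We have
\[
G(j\gamma)=e^{\pi\gamma\Delta/2+\kappa\gamma^2/(2R)}\,\ee(\alpha\gamma^2n/N)\,e^{-\pi\gamma\Delta m/M},
\]
and the first factor is at least one. Multiply the preceding inequality by $\sinh\pi\gamma\le e^{\kappa R/8}$, and divide by this factor. We obtain coefficients $c_p(\gamma)$, independent of $n$ and $m$, such that
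\begin{equation}\label{eq:evan}
\Big|\ee(\alpha\gamma^2n/N)e^{-\pi\gamma\Delta m/M}-\sum_{|p|\le q}c_p(\gamma)f(p)\Big|\le11e^{-\kappa R/8},\qquad
|c_p(\gamma)|\le\frac{\sinh\pi\gamma}{\pi\gamma}\le e^R .
\end{equation}

\subsection{A Combination That the Pilots Miss}

Put $B=\lfloor\alpha\gamma_0^2/2\rfloor$. Since $\alpha\gamma_0^2=\kappa^3R/(1024\pi^3)$, we have $cR\le B\le q$ for large $C_2$. For integers $B<k\le2B$, let $\gamma_k=\sqrt{k/\alpha}\le\gamma_0$ and $\sigma_k=\pi\gamma_k\Delta/M$. Consider
\[
\Phi_{n,m}=\sum_{b\in[K]}\ \sum_{B<k\le2B}v_{k,b}\,\ee\big((k+bB)n/N\big)\,e^{-\sigma_km},\qquad\|v\|=1 .
\]
The $KB\le N$ integers $k+bB$ are consecutive. Column zero of $\Phi$ therefore has norm $\sqrt N$, and $\|\Phi\|_\rms\ge M^{-1/2}$. Also $\|v\|_1\le\sqrt N$.

The decay profiles lie close to a space of small dimension. Put $\sigma=\sigma_{2B}$ and $h_k=1-\sigma_k/\sigma\in[0,1/2]$. Then
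\[
e^{-\sigma_km}=\sum_{i\ge0}h_k^i\,e^{-\sigma m}\frac{(\sigma m)^i}{i!}.
\]
The terms with $i\ge I$ sum to at most $2^{-I}$, uniformly in $m\ge0$. Choose $I=\lceil C_3\ell\rceil$ with $C_3$ large, and suppose that $I|\Omega|<KB$. We can then choose the unit vector $v$ so that
\[
\sum_{k,b}v_{k,b}\,h_k^i\,\ee\big((k+bB)n/N\big)=0\qquad(n\in\Omega,\ i\in[I]).
\]
For this choice, $|\Phi_{n,m}|\le\sqrt N\,2^{-I}$ on $\Omega\times[M]$.

\subsection{Two Indistinguishable Channels}

Replace each term of $\Phi$ using \eqref{eq:evan} with $\gamma=\gamma_k$, multiplied by $v_{k,b}\ee(bBn/N)$. The resulting array $\Phi'$ is within $11\sqrt Ne^{-\kappa R/8}$ of $\Phi$ in every entry. It is a sum of paths indexed by $|p|\le q$ and $b\in[K]$, with
\[
\theta_{p,b}=\frac{p\Delta}{2M},\qquad\tau_{p,b}=\frac{\alpha p^2-bB}{N}.
\]
These parameters do not depend on $k$. The moduli of the gains sum to at most $2R\sqrt Ne^R$.

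Write $\Phi'=H^0-H^1$, where $H^0$ contains the paths with even $p$, and $H^1$ contains those with odd $p$ and reversed signs. By \eqref{eq:par}, both channels belong to $\mathcal S_\Delta(L,K)$. Observing $H^0$ without noise gives the same data as observing $H^1$ with noise $\Phi'$. Applying \eqref{eq:weak} twice and using the triangle inequality,
\[
\|\Phi'\|_\rms\le(NM)^A\max_{\Omega\times[M]}|\Phi'_{n,m}|+2\eps R\sqrt Ne^R .
\]
The estimates above and \eqref{eq:par} now imply
\[
M^{-1/2}\le(NM)^A\sqrt N\big(2^{-I}+22e^{-\kappa R/8}\big)+2\sqrt Ne^{-2R}.
\]
This is false when $C_2$ and $C_3$ are large enough. Consequently $|\Omega|\ge KB/I\ge cS/\ell$.\hfill$\square$

\end{document}
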